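# Learning from Frequency Computations with a Fixed Number of Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In $(m,n)EX$-learning, the learner receives examples of a recursive function together with a program which, on any $n$ distinct arguments, gets at least $m$ values right. Case, Kaufmann, Kinber, and Kummer reduced the inclusions between these learning criteria to a finite combinatorial test. We obtain explicit answers to this test when the number $d=n-m$ of errors is fixed.

For every $d$, the chain of classes $(m,m+d)EX$ increases strictly up to $m=2^d$ and is constant from $m=2^{d+1}-d-1$ on. For $\{0,1\}$-valued functions and all sufficiently large $d$, it becomes constant exactly at $m=2^d$. The same proof establishes, for all sufficiently large $d$, the conjecture of Hinrichs and Wechsung on frequency computation in polynomial time.

## 1 Introduction

An $(m,n)$-computation of a function $f$, in the sense of Rose [9], is an algorithm which answers $n$ distinct queries to $f$ with at most $n-m$ errors. Case, Kaufmann, Kinber, and Kummer [2] studied such algorithms as additional information for inductive inference. Their main theorem reduces the question whether $(m,n)EX\subseteq(m',n')EX$ to a condition on sets of vectors of length $\max(n,n')$. The condition is decidable for each choice of parameters, but the theorem does not say which choices satisfy it.

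For positive $m$ and $m'$, two of these classes can be equal only if they allow the same number $d$ of errors. The equality problem is therefore a question about the chain

$$(1,1+d)EX\subseteq(2,2+d)EX\subseteq(3,3+d)EX\subseteq\cdots.$$

For $d=1$, it is deduced in [2] from a result of Kinber [7] that the chain is constant from its second term on.

For binary vectors, the same combinatorial question arises for the polynomial time frequency classes $(m,n)P$, whose inclusion problem was characterized by Kummer and Stephan [8]. Hinrichs and Wechsung [6] showed that $(m,m+d)P$ and $(m+1,m+d+1)P$ differ for $m<2^d$ and coincide when $m$ is large enough in terms of $d$. The *Hinrichs–Wechsung conjecture* says that they coincide for all $m\ge 2^d$. It holds for $d\le2$, and Hertrampf and Minnameier [5] settled $d=3$ with the help of a computer search. We know of no further cases. The best general bound we can extract from the literature is $O(d\,2^d)$. It follows from the theorem of Alon, Jin, and Sudakov [1] that Hamming balls of radius $d$ have Helly number $2^{d+1}$.

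In Section 3 we show, for every $d$ and for arbitrary recursive functions, that the chain is constant from $m=2^{d+1}-d-1$ on. This is within a factor of two of the lower bound $2^d$, and for $d=1$ it is Kinber's result.

In Section 4 we prove our main theorem: for $\{0,1\}$-valued functions and all sufficiently large $d$, the threshold is exactly $2^d$. For these $d$ we thereby solve the equality problem for $\{0,1\}$-valued functions and prove the Hinrichs–Wechsung conjecture.

## 2 Notation and Definitions

We write $\omega$ for the natural numbers, $[\ell]$ for $\{1,\dots,\ell\}$, and $\subset$ for proper inclusion. Logarithms are to base 2. The total recursive functions form the class $REC$, and the $\{0,1\}$-valued ones form $REC_{0,1}$.

The Hamming distance of $x,y\in\omega^\ell$ is $\rho(x,y)$. The *radius* of $V\subseteq\omega^\ell$ is the least $r$ such that some vector, a *center*, is within distance $r$ of all members of $V$. If $V$ is binary, the center can be taken to be binary.

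An *$(m,n)$-operator for $f$* is a recursive $F:\omega^n\to\omega^n$ such that $F(x_1,\dots,x_n)$ is within distance $n-m$ of $(f(x_1),\dots,f(x_n))$ whenever $x_1<\dots<x_n$.

A class $S\subseteq REC$ is in $(m,n)EX$ if some machine, given any index of an $(m,n)$-operator for any $f\in S$ and longer and longer initial segments of $f$, converges to an index of $f$. The members of $(m,n)EX$ which are subsets of $REC_{0,1}$ form $(m,n)EX_{0,1}$.

For $\ell\ge n$, a set $V\subseteq\omega^\ell$ is *$(m,n)$-admissible* if each of its projections onto $n$ coordinates has radius at most $n-m$.

## 3 The Hierarchy for a Fixed Number of Errors

In this section we locate the collapse of the chain up to a factor of two. We start from the following characterization.

**Proposition 3.1** [2, Theorem 3.4] *Let $0\le m\le n$, $0\le m'\le n'$, and $\ell=\max(n,n')$. The inclusion $(m,n)EX\subseteq(m',n')EX$ holds iff all $(m',n')$-admissible subsets of $\omega^\ell$ are $(m,n)$-admissible.*

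**Remark:** The proposition also holds with $EX_{0,1}$ and $\{0,1\}^\ell$ in place of $EX$ and $\omega^\ell$. Only two changes to the proof in [2] are needed. For the inclusion, one keeps only the binary vectors which are consistent with the given operator. For the noninclusion, the functions built in [2] from a counterexample $V$ consist of an initial value $e$ followed by members of $V$ and zeros. The initial value serves only to tell $e$ to the learner, so it can be replaced by the string $1^e0$.

**Definition 3.2** A set $V\subseteq\omega^\ell$ is *$d$-critical of length $\ell$* if its radius exceeds $d$, but becomes at most $d$ when any one coordinate is deleted.

**Lemma 3.3** *We have $(m,m+d)EX\subseteq(m+1,m+d+1)EX$. The inclusion is proper iff there is a $d$-critical set of length $m+d+1$. The same holds for $EX_{0,1}$ and binary sets.*

**Proof:** Let $\ell=m+d+1$. A subset of $\omega^\ell$ is $(m+1,\ell)$-admissible iff its radius is at most $d$. It is $(m,\ell-1)$-admissible iff its radius is at most $d$ after the deletion of any one coordinate. Now apply Proposition 3.1 and the remark. ∎

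The lower bound $2^d$ is due to Hinrichs and Wechsung [6]. We include a proof in the form we need.

**Proposition 3.4** *For $1\le m<2^d$ there is a binary $d$-critical set of length $m+d+1$.*

**Proof:** Choose a surjection $\chi:\{0,1\}^d\to[m+1]$ which gives different values to vectors of different parity. Let $e_i$ be the $i$-th unit vector of length $m+1$, let $\bar a$ be the complement of $a$, and put

$$V=\{(a,e_{\chi(a)}):a\in\{0,1\}^d\}.$$

If one of the first $d$ coordinates is deleted, the zero vector is within distance $d$ of all members. If coordinate $d+i$ is deleted, the same holds for $(\bar a,0)$, where $\chi(a)=i$.

Suppose that a binary vector $(\bar a,y)$ is within distance $d$ of all members of $V$. Then $y=e_{\chi(a)}$. But for a neighbor $a'$ of $a$, its distance from $(a',e_{\chi(a')})$ is $(d-1)+2$, a contradiction. ∎

For the upper bound we pass to a class of objects which permits induction.

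**Definition 3.5** A *system of degree $r$* is a finite nonempty family of pairs $(x_t,u_t)$ of vectors in $\omega^\ell$, together with integers $h_t$, such that

$$\rho(x_t,u_t)=r,\qquad \rho(x_s,u_t)<r+h_t-h_s\quad(s\ne t).$$

A coordinate is *constant* if all vectors of the system agree on it.

The next lemma is a variant of [1, Theorem 1.5], and its proof adapts the dimension argument of that paper.

**Lemma 3.6** *A system of degree $r$ has at most $2^r$ pairs.*

**Proof:** Consider the $2^\ell$-dimensional space of multilinear rational polynomials in $X_1,\dots,X_\ell$. For $f\neq0$ let $\mathrm{ord}_a f$ be the order of vanishing of $f$ at $a$. Write $f=f_0+(X_j-a(j))f_1$ with $f_0,f_1$ free of $X_j$. This shows that changing $a(j)$ lowers the order by at most one. Hence $\mathrm{ord}_bf\ge\mathrm{ord}_af-\rho(a,b)$.

Let $P_t$ consist of the multilinear multiples of $\prod_j(X_j-x_t(j))$, where $j$ ranges over the $r$ coordinates on which $x_t$ and $u_t$ differ. Then $\dim P_t=2^{\ell-r}$. A nonzero $f\in P_s$ satisfies $\mathrm{ord}_{x_s}f=\mathrm{ord}_{u_s}f+r$, and therefore

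$$\mathrm{ord}_{u_t}f+h_t>\mathrm{ord}_{u_s}f+h_s\qquad(t\ne s).$$

Suppose that nonzero $f_s\in P_s$ are given for a nonempty set of indices. Choose $t$ in this set with $\mathrm{ord}_{u_t}f_t+h_t$ minimal. At $u_t$, every other $f_s$ has larger order than $f_t$, so $\sum_s f_s\ne0$. Thus the sum of the spaces $P_t$ is direct. ∎

We next use the device of passing to a minimal covering subfamily and deleting private elements, which is familiar from Tuza's work on set-pair systems [10].

**Lemma 3.7** *A system of degree $r$ has at most $2^r-1$ nonconstant coordinates.*

**Proof:** We use induction on $r$. The case $r=0$ follows from Lemma 3.6. Let $r\ge1$, and pass to a minimal subsystem with the same nonconstant coordinates.

If it has one pair, there are $r$ such coordinates. If it has two pairs, the closed walk $x_1,u_1,x_2,u_2,x_1$ has length at most $4r-2$, and each nonconstant coordinate contributes at least 2. In both cases the number is at most $2r-1\le2^r-1$.

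Suppose there are at least three pairs. By minimality, for each $t$ there is a nonconstant coordinate $j_t$ on which all vectors of the other pairs have one common value. The $j_t$ are distinct, since a third pair would otherwise force $j_t$ to be constant. For every $t$, set $x_t(j_t)$ and $u_t(j_t)$ to this common value. Each vector changed in this way moves one step closer to all vectors of the other pairs.

If $x_t$ and $u_t$ differed at $j_t$, their distance is now $r-1$. Otherwise both were changed and their distance is still $r$. We treat such pairs one after another. Take a coordinate $j$ on which $x_t$ and $u_t$ differ, and copy the value of one of them to the other. At least one of the two ways of copying leaves $j$ nonconstant, and we use it.

Now $\rho(x_t,u_t)=r-1$ for all $t$, and in each pair one vector retains its gain of one step. Put $b_t=1$ if $u_t$ does, and $b_t=0$ otherwise. For $s\ne t$, the distance $\rho(x_s,u_t)$ has dropped by at least $(1-b_s)+b_t$. So we have a system of degree $r-1$ with the integers $h_t-b_t$.

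Only the coordinates $j_t$ have become constant. There are at most $2^{r-1}$ of them by Lemma 3.6, and at most $2^{r-1}-1$ nonconstant coordinates remain by induction. ∎

**Theorem 3.8** *Let $d\ge0$ and $m\ge1$.*

*a.) If $m<2^d$, then $(m,m+d)EX\subset(m+1,m+d+1)EX$.*

*b.) If $m\ge2^{d+1}-d-1$, then $(m,m+d)EX=(m+1,m+d+1)EX$.*

*The same holds for $EX_{0,1}$.*

**Proof:** Part a.) follows from Lemma 3.3 and Proposition 3.4. For b.) it suffices to show that a $d$-critical set $V\subseteq\omega^\ell$ has $\ell\le2^{d+1}-1$.

For each $i$ fix a center of the projection which omits $i$, and extend it in all possible ways at coordinate $i$. Let $X$ be the set of all these extensions. Every $x\in X$ is within distance $d+1$ of all members of $V$, and at distance exactly $d+1$ from some member. Say that such a member *excludes* $x$.

A vector $v$ which excludes one extension at $i$ excludes all extensions at $i$ except the one with value $v(i)$. Hence there is a finite minimal $U\subseteq V$ which excludes all of $X$. For each $u\in U$ choose $x_u\in X$ excluded by no other member of $U$. The pairs $(x_u,u)$ form a system of degree $d+1$ with all $h_u=0$.

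No coordinate $i$ is constant, since the extension at $i$ with the constant value would not be excluded. Now apply Lemma 3.7. ∎

**Corollary 3.9** *Let $m\ge1$ and $m'\ge2^{d'+1}-d'-1$. Then $(m,m+d)EX\subseteq(m',m'+d')EX$ iff $d'\le d$.*

**Proof:** If $d'>d$, a binary Hamming ball of radius $d'$ is $(m',m'+d')$-admissible but not $(m,m+d)$-admissible, as noted in [2]. If $d'\le d$, then for large $k$,

$$(m,m+d)EX\subseteq(k,k+d)EX\subseteq(k+d-d',k+d)EX=(m',m'+d')EX.\qquad∎$$

## 4 The Exact Threshold for $\{0,1\}$-Valued Functions

We now remove the factor of two for binary vectors.

**Theorem 4.1** *There is a constant $d_0$ such that, for $d\ge d_0$, every binary $d$-critical set has length at most $2^d+d$. Consequently, for $d\ge d_0$ and $m\ge1$,*

$$(m,m+d)EX_{0,1}=(m+1,m+d+1)EX_{0,1}\iff m\ge2^d.$$

The second assertion follows from the first by Lemma 3.3 and Proposition 3.4. The first is proved in Sections 4.1–4.4.

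The plan is to split the coordinates into two sets $L$ and $Z$. From $L$ we obtain disjoint subcubes of total measure at least $|L|$ in a cube of measure $2^d$. Such packings also occur in [1, Section 3]. The main work is to show that all but $d$ coordinates of $Z$ are paid for by the uncovered part of the cube.

Assume throughout that $V\subseteq\{0,1\}^\ell$ is $d$-critical and that $\ell>2^d+d$. Asymptotic notation refers to $d\to\infty$ and is uniform in $V$ and $\ell$.

We identify binary vectors with subsets of $[\ell]$. We write $\alpha^j$ for $\alpha$ with coordinate $j$ flipped, and likewise $F^j$ for a set $F$ of vectors. Two subcubes *conflict at $j$* if they fix coordinate $j$ to opposite values. Disjoint subcubes have a conflict. Hence a subcube disjoint from a subcube $F$ meets $F^j$ for at most one $j$.

### 4.1 A Packing of Subcubes

For each $i$ choose $c_i\subseteq[\ell]\setminus\{i\}$ such that $|(c_i\triangle v)\setminus\{i\}|\le d$ for all $v\in V$. Let $Z$ be the set of all $z$ for which the values $c_i(z)$, $i\ne z$, are not all equal. Make the choice so that $|Z|$ is minimal, and put $L=[\ell]\setminus Z$.

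We may interchange 0 and 1 at any coordinate $j$, in all members of $V$ and all $c_i$ with $i\neq j$. Thus we may assume that every $c_i$ is a subset of $Z$. For $v\in V$ we have

$$\rho(c_i\setminus B,v)\le d+v(i)-|B|\qquad\text{if }B\subseteq c_i\text{ and }v\cap B=\emptyset.\tag{1}$$

Since $V$ has radius greater than $d$, each $c_i$ is at distance exactly $d+1$ from some member of $V$. By (1), every such member contains $i$.

Let $U\subseteq V$ be minimal such that each $c_i$, $i\in L$, is at distance $d+1$ from a member of $U$. For $v\in U$ choose $j_v\in L$ such that $v$ is the only member of $U$ at distance $d+1$ from $p_v:=c_{j_v}$. The $j_v$ are distinct, and $j_v\in v$. For $j\in L$, let $n_j\ge1$ be the number of members of $U$ which contain $j$.

Let $Q=\{\alpha\subseteq[\ell]:L\subseteq\alpha\}$, a cube with coordinate set $Z$. Let $\mu$ be the uniform measure on $Q$ of total mass $2^d$. For $y\subseteq Z$ and $w\in V$ put

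$$E(y,w)=\{\alpha\in Q:\alpha\text{ agrees with }w\text{ on }y\triangle w\}.$$

This subcube has measure $2^{d-\rho(y,w)+|w\cap L|}$.

If $\alpha$ differs from $w$ in at most $s$ places of $y\triangle w$, then $\rho(\alpha,y)-\rho(\alpha,w)\ge\rho(y,w)-2s$. By the triangle inequality, every vector $v$ then satisfies

$$\rho(\alpha,v)-\rho(\alpha,w)\ge\rho(y,w)-\rho(y,v)-2s.\tag{2}$$

For $v\in U$ call $E_v=E(p_v,v)$ a *cell*. Let $J_v=(p_v\triangle v)\cap Z$ be its set of fixed coordinates, so that $|J_v|\le d$. Put $S_v=p_v\cup v$.

**Lemma 4.2** *Let $\alpha\in E_v$. Then $v$ is the unique member of $U$ nearest to $\alpha$. It is also a nearest member of $V$, and every nearest member of $V$ contains $j_v$.*

**Proof:** By (1) and (2), every $w\in V$ satisfies $\rho(\alpha,w)-\rho(\alpha,v)\ge d+1-\rho(p_v,w)\ge0$. If $\rho(p_v,w)=d+1$, then $j_v\in w$, and either $w=v$ or $w\notin U$. ∎

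In particular, the cells are disjoint. A point of $Q$ which lies in no cell is a *hole*. Let $N$ be the set of holes, and put

$$\delta=\mu(N),\qquad \sigma=|Z|-d.$$

Since $\mu(E_v)=2^{|v\cap L|-1}\ge|v\cap L|\ge1$, we have $\sum_{j\in L}n_j\le2^d-\delta$. The assumption $\ell>2^d+d$ therefore gives

$$\sigma>2^d-|L|\ge\delta+\sum_{j\in L}(n_j-1).\tag{3}$$

We shall contradict this by proving $\delta\ge(5/4-o(1))\sigma$.

We still have the freedom to interchange 0 and 1 on $Z$. We use it so that, for each $z\in Z$, the cells with $z\notin S_v$ have at least as much total measure as those with $z\in p_v\cap v$. If $U$ is empty, then so is $L$, and we instead make some member of $V$ the zero vector. In either case,

$$|S_v|\le7d\quad(v\in U),\qquad |w|\le7d\quad(w\in V).\tag{4}$$

For empty $U$ this holds because $V$ has diameter at most $2d+1$. Otherwise fix $v\in U$. By averaging, there is $v'\in U$ such that at least half of $p_v\cap v$ lies outside $p_{v'}\cap v'$. These coordinates lie in $(p_v\triangle v')\cup(p_{v'}\triangle v)$. Hence $|p_v\cap v|\le4(d+1)$ and $|S_v|\le5(d+1)$. It follows that $|w|\le6(d+1)$ for all $w\in V$.

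Finally, for each $z\in Z$ fix $i=i(z)$ and $w_z\in V$ with

$$z\in c_i,\qquad \big|\big((c_i\setminus\{z\})\triangle w_z\big)\setminus\{i\}\big|=d+1.\tag{5}$$

They exist, since otherwise $z$ could be deleted from all the $c_i$, contrary to the minimality of $|Z|$.

### 4.2 Rare Coordinates

We show that, apart from $d$ coordinates, almost every coordinate of $Z$ is involved in very few cells. For $z\in Z$ and $R\subseteq Q$ define

$$R_z=\bigcup_{v\in U,\ z\in S_v}(E_v\cup E_v^z),\qquad \partial R=\sum_{j\in Z}\mu\{\alpha\in R:\alpha^j\notin R\}.$$

A cell with $z\notin S_v$ is invariant under flipping $z$, so it is disjoint from $R_z$.

The edge-isoperimetric inequality for the cube [3, 4] says that at least $|R|\log(|Q|/|R|)$ edges leave $R$. Thus

$$\partial R\ge\mu(R)\log\frac{2^d}{\mu(R)}.\tag{6}$$

Applied to the smaller of $R$ and its complement, this gives $\partial R\ge\min\{\mu(R),\mu(Q\setminus R)\}$.

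**Lemma 4.3** *If $X\subseteq Z$ and $|S_v\cap X|\le r$ for all $v\in U$, then $\sum_{z\in X}\partial R_z\le8dr\delta$.*

**Proof:** Call a direction $j$ *active* at a hole $\beta$ if $\beta^j$ lies in a cell, say $E_{v(j)}$. Then $j\in J_{v(j)}$. Distinct active directions $j,j'$ belong to distinct cells, because a subcube containing $\beta^j$ and $\beta^{j'}$ contains $\beta$. Moreover $j'\in J_{v(j)}$ or $j\in J_{v(j')}$, since otherwise both cells contain $\beta^{jj'}$. By counting pairs of directions, a hole has at most $2d$ active directions, and at most $2r$ of them are in $X$.

Consider a square $\alpha,\alpha^z,\alpha^j,\alpha^{zj}$ with $z\in X$, $\alpha(z)=0$, $\alpha\in R_z$, and $\alpha^j\notin R_z$. We claim that it contains a hole.

Let $h$ denote the distance to $U$. By the uniqueness in Lemma 4.2, $h$ takes equal values on adjacent points of different cells. Suppose that the square has no hole. Then $\alpha^j$ and $\alpha^{zj}$ lie in one cell $E_v$ with $z\notin S_v$, so $h(\alpha^{zj})=h(\alpha^j)+1$. The points $\alpha,\alpha^z$ lie in $R_z$ and hence in other cells, so $h(\alpha^z)=h(\alpha)+1$. They must therefore lie in a common cell $E_{v'}$, with $z\notin J_{v'}$ and $z\notin v'$. Then $z\notin S_{v'}$, contrary to $\alpha\in R_z$. This proves the claim.

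Charge each such square, with its distinguished direction $z$, to a hole as follows.

a.) If $\alpha$ or $\alpha^z$ is a hole, charge that hole. The other point lies in a cell $E_v$ with $z\in S_v$. Thus $z$ is active, and $j\in J_v$ because $\alpha^j\notin R_z$. A hole receives at most $2r\cdot d$ such charges.

b.) Otherwise charge a hole among $\alpha^j,\alpha^{zj}$. There $j$ is active and $z\in S_{v(j)}\cap X$. A hole receives at most $2d\cdot r$ such charges.

Each square contributes two points to $\partial R_z$, and the bound follows. ∎

**Lemma 4.4** *There are $A\subseteq Z$ with $|A|=d$ and $T\subseteq Z\setminus A$ with $|T|=(1-o(1))\sigma$ such that the following hold.*

*a.) $|c_i\cap T|\le9$ for all $i$.*

*b.) $\mu(R_z)\le\log^2d$ for all $z\in T$.*

*c.) Each element of $T$ lies in $c_{i(z)}$ for at most $\log d$ values $z\in T$.*

*d.) Let $y\subseteq c_i\cup A$ and $w\in V$ with $\rho(y,w)\le d+10$. If $\rho(y,v)<\rho(y,w)$ for all $v\in V$ disjoint from $c_i\cap T$, then $|w\cap(L\cup T)|=O(\log d)$.*

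**Proof:** We choose $A$ and then discard $o(\sigma)$ coordinates of $Z\setminus A$ in each of four steps. For every $\alpha\in Q$ fix a nearest member $v_\alpha$ of $V$, taking $v_\alpha=v$ on $E_v$.

*Step 1.* Suppose that $\mu(Q\setminus R_z)\le d^3$. Then the cells with $z\notin S_v$ have total measure at most $d^3$. By our normalization, those with $z\notin J_v$ have total measure at most $2d^3$. All cells together have measure at least $\mu(R_z)/2\ge2^{d-2}$. If there were $d+1$ such coordinates $z$, then for large $d$ some $J_v$ would contain all of them, which is impossible.

So we can choose $A\subseteq Z$ of size $d$ containing all such coordinates. Note that $|Z\setminus A|=\sigma$. Put

$$T_1=\{z\in Z\setminus A:\mu(R_z)\le d^3\}.$$

Every other $z\in Z\setminus A$ has $\partial R_z>d^3$. By (4) and Lemma 4.3, there are at most $56\delta/d=o(\sigma)$ of these.

*Step 2.* Take a maximal family of disjoint ten-element sets $B\subseteq T_1$, each contained in some $c_i$. For such a $B$, let $y=c_i\setminus B$ and choose $w\in V$ with $\rho(y,w)\ge d+1$. Note that $\rho(y,w)\le d+11$.

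Let $K_B$ be the set of $\alpha\in Q$ which differ from $w$ in at most four places of $y\triangle w$. Then

$$\mu(K_B)\ge2^{-11}\binom{d+11}{4}.$$

By (1), the members of $V$ disjoint from $B$ are within distance $d-9$ of $y$. So by (2), $v_\alpha$ meets $B$ for every $\alpha\in K_B$.

This has two consequences. First, $K_B\setminus N\subseteq\bigcup_{z\in B}R_z$, which has measure at most $10d^3$. Second, by (4), a point lies in at most $7d$ of the sets $K_B$. Hence the family has $O(\delta/d^3)$ members. Delete their elements from $T_1$ to obtain $T_2$. By maximality, $|c_i\cap T_2|\le9$ for all $i$.

*Step 3.* Let $\mu'$ be the product measure on $Q$, of total mass $2^d$, in which the coordinates in $T_2$ equal 1 with probability $3/4$ and the other coordinates of $Z$ are unbiased.

Let $Q^*$ be the complement of the union of all cells with $S_v\cap T_2=\emptyset$. Membership in $Q^*$ does not depend on the coordinates in $T_2$. Therefore

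$$\mu'(Q^*)=\mu(Q^*)\le\delta+d^3\sigma\le2d^3\sigma.$$

If $v_\alpha$ meets $T_2$, then $\alpha\in Q^*$. With (4) we get

$$\sum_{z\in T_2}\mu'\{\alpha:z\in v_\alpha\}\le14d^4\sigma.$$

Let $T_3$ consist of those $z\in T_2$ whose term in this sum is at most $d^5$. This discards $O(\sigma/d)$ coordinates.

Let $y\subseteq c_i\cup A$ and $w\in V$ with $\rho(y,w)\le d+10$. Since $|y\cap T_2|\le9$,

$$\mu'(E(y,w))\ge2^{-19}(3/2)^{|w\cap(L\cup T_2)|}.\tag{7}$$

Suppose that the hypothesis of d.) holds for some $T\subseteq T_3$. By (2), $v_\alpha$ meets $c_i\cap T$ for all $\alpha\in E(y,w)$. So the left side of (7) is at most $9d^5$, and d.) follows.

Similarly, if $v\in U$ meets $T_3$, then $\mu'(E_v)\le d^5$, and (7) applies with $y=p_v$ and $w=v$. Thus $|S_v\cap T_3|=O(\log d)$ for all $v\in U$.

*Step 4.* Lemma 4.3 now gives $\sum_{z\in T_3}\partial R_z=O(\delta\,d\log d)$. For $z\in T_3$, inequality (6) gives $\partial R_z\ge(d-3\log d)\mu(R_z)$. Hence

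$$\sum_{z\in T_3}\mu(R_z)=O(\sigma\log d).$$

Discard the $O(\sigma/\log d)$ coordinates which violate b.). Also discard the coordinates which lie in $c_{i(z)}$ for more than $\log d$ values $z\in T_3$. There are at most $9\sigma/\log d$ of them. The remaining set is $T$. ∎

### 4.3 Holes Caused by Rare Coordinates

Put $\Lambda=L\cup T$. Call $i\in\Lambda$ *light* if it lies in at most $\log^2d$ members of $U$. Every element of $T$ is light, by Lemma 4.4 b.) and because cells have measure at least 1. By (3), all but $o(\sigma)$ elements of $L$ are light.

Any coordinate equals $i(z)$ for at most nine $z\in T$. Hence, for all but $o(\sigma)$ elements $z\in T$, the coordinate $i=i(z)$ is in $A$ or is light. For each such $z$ let $B=c_i\cap T$, which contains $z$. We define a *probe at $z$*, consisting of vectors $y,w$, a set $C\subseteq\Lambda$, and a *gap* $g\ge2$.

*First kind: $i\in A$.* Let $w=w_z$. Let $y$ be $c_i\setminus\{z\}$ with coordinate $i$ set to $1-w(i)$. Put $C=B$ and $g=2$. By (5), $\rho(y,w)=d+2$, whereas every $v\in V$ with $z\notin v$ has $\rho(y,v)\le d$.

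*Second kind: $i$ is light.* Let $y=c_i\setminus B$, and let $w$ be any member of $V$ farthest from $y$. Put $C=B\cup\{i\}$ and $g=\rho(y,w)-d+|B|$.

In both cases $y\subseteq c_i\cup A$, $y\cap T\subseteq C$, and $d+1\le\rho(y,w)\le d+10$. Using (1) for the second kind, we have for all $v\in V$

$$v\cap B=\emptyset\implies\rho(y,v)<\rho(y,w),\tag{8}$$

$$v\cap C=\emptyset\implies\rho(y,v)\le\rho(y,w)-g.\tag{9}$$

By (8) and Lemma 4.4 d.), $|w\cap\Lambda|=O(\log d)$. With the probe we associate

$$D=(y\triangle w)\setminus(w\cap\Lambda),\qquad F=\{\alpha\in Q:\alpha\text{ agrees with }w\text{ on }D\},\qquad G=\bigcup_{j\in D}F^j.$$

Here $D\subseteq Z$ and $|D|=d+O(\log d)$. Further, $\mu(F)=2^{d-|D|}\ge2^{-10}$ and $\mu(G)=|D|\mu(F)$.

If $\alpha\in Q$ differs from $w$ in $s$ places of $D$, then $\alpha\cup(w\cap T)$ differs from $w$ in $s$ places of $y\triangle w$. This allows us to apply (2).

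**Lemma 4.5** *For every probe, $\mu(G\cap N)=(1-o(1))\,d\,\mu(F)$.*

**Proof:** By Lemma 4.4 b.), the cells for which $S_v$ meets $B\cup(w\cap T)$ have total measure $O(\log^3d)$.

Let $E_v$ be any other cell. It is closed under the map $\alpha\mapsto\alpha'=\alpha\cup(w\cap T)$. If $\alpha\in E_v\cap F$, then by (2) and (8), $w$ is strictly nearer to $\alpha'$ than $v$ is, contrary to Lemma 4.2. So $E_v$ is disjoint from $F$, and it meets at most one $F^j$.

Suppose that $\alpha\in E_v\cap G$. If $v$ meets $C$, then the probe is of the second kind and $v$ contains the light coordinate $i$. Otherwise (2) and (9) show that $w$ is at least as near to $\alpha'$ as $v$ is. Then $j_v\in w\cap L$ by Lemma 4.2. So at most $\log^2d+|w\cap L|$ of these cells meet $G$. Altogether,

$$\mu(G\setminus N)=O(\log^3d)+O(\log^2d)\,\mu(F)=o(d\,\mu(F)).\qquad∎$$

Call two probes at different coordinates *related* if the vector $w$ of one meets the set $C$ of the other.

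By Lemma 4.4 a.) and c.), an element of $\Lambda$ lies in the set $C$ for at most $\log d+9$ coordinates $z$. So, for large $d$, the vector $w$ of a probe meets at most $q=\lceil\log^3d\rceil$ of these sets. Consequently, every family of $k\ge1$ probes at distinct coordinates has a member related to at most $2q$ others. By greedy selection, it also has at least $k/(2q+1)$ pairwise unrelated members.

**Lemma 4.6** *The subcubes $F,F'$ of two unrelated probes with gaps $g,g'$ have at least $(g+g')/2$ conflicts.*

**Proof:** Let $\alpha\in Q$ differ from $w$ in $s$ places of $D$ and from $w'$ in $s'$ places of $D'$. Put $\beta=\alpha\cup((w\cup w')\cap T)$.

Since $y\cap T\subseteq C$ is disjoint from $w'$, the vector $\beta$ differs from $w$ in at most $s$ places of $y\triangle w$. By (2) and (9),

$$\rho(\beta,w')-\rho(\beta,w)\ge g-2s.$$

Adding the symmetric inequality gives $s+s'\ge(g+g')/2$. The minimum of $s+s'$ over all $\alpha$ is the number of conflicts. ∎

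**Lemma 4.7** *Only $o(\sigma)$ coordinates have a probe which is of the first kind or has gap at least 3.*

**Proof:** a.) Suppose that $k$ coordinates have a probe with gap at least 3. Select at least $k/(2q+1)$ pairwise unrelated ones. Any two of their subcubes have three conflicts, so their sets $G$ are disjoint. By Lemma 4.5, each $G$ contains holes of measure at least $2^{-11}d$. Hence $k=O(q\delta/d)=o(\sigma)$.

b.) Suppose that $k$ coordinates have a probe of the first kind. Then $k\le9|A|=9d$. Select exactly $\lceil k/(2q+1)\rceil=o(d)$ pairwise unrelated ones.

If $F$ and $F'$ conflict at two coordinates $j,j'$, then $G\cap G'\subseteq F^j\cup F^{j'}$. So each selected $G$ meets the others in a set of measure $o(d)\mu(F)$. By Lemma 4.5, it contains holes of measure at least $2^{-11}d$ which lie in no other selected set. Again $k=O(q\delta/d)=o(\sigma)$. ∎

### 4.4 The Final Count

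**Proof of Theorem 4.1:** Let $T^*$ be the set of coordinates whose probes are of the second kind and have gap 2. By Lemma 4.7, $|T^*|=(1-o(1))\sigma$.

For $z\in T^*$ we have $B=\{z\}$. The vector $y_z=c_{i(z)}\setminus\{z\}$ is disjoint from $\Lambda$, and its largest distance from a member of $V$ is $d+1$. Every $w\in V$ at this distance forms a probe with $y_z$, and it contains $z$ by (8).

Let $W\subseteq V$ be minimal such that each $y_z$, $z\in T^*$, is at distance $d+1$ from a member of $W$. For $w\in W$ choose $z(w)\in T^*$ for which $w$ is the only such member. The $z(w)$ are distinct. Let $D_w,F_w,G_w$ belong to the probe $(y_{z(w)},w)$, and put $\kappa_w=|w\cap T|\ge1$. Then

$$\sum_{w\in W}\kappa_w\ge|T^*|,\qquad |D_w|\le d,\qquad \mu(F_w)=2^{\kappa_w+|w\cap L|-1}.$$

The subcubes $F_w$ are disjoint. Indeed, if $\alpha\in F_w$, then by (2), $w$ is the unique member of $W$ nearest to $\alpha\cup T$. Put

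$$M=\sum_{w\in W}\mu(F_w),\qquad H=N\setminus\bigcup_{w\in W}F_w.$$

*Claim 1:* $\sum_w\mu(G_w\cap H)\ge(1-o(1))\,dM$.

*Proof:* The set $G_w\cap F_{w'}$ is empty if $w'=w$. By Lemma 4.6, it is also empty if the two probes are unrelated. If they are related, its measure is at most $\min\{\mu(F_w),\mu(F_{w'})\}$, since $F_{w'}$ meets at most one $F_w^j$.

Charge each related pair to a member whose vector meets the set $C$ of the other. This gives $\sum_{w,w'}\mu(G_w\cap F_{w'})\le2qM$. Now apply Lemma 4.5. □

*Claim 2:* Every $\alpha\in Q$ lies in at most $d+2q$ of the sets $G_w$.

*Proof:* For each $w$ with $\alpha\in G_w$, let $j(w)$ be the unique place of $D_w$ where $\alpha$ differs from $w$. The $j(w)$ are distinct, because the $F_w$ are disjoint.

Among these probes choose one, say that of $w$, which is related to at most $2q$ of the others. If the probe of $w'$ is unrelated to it, then $F_w$ and $F_{w'}$ have two conflicts. These can only be at $j(w)$ and $j(w')$, so $j(w')\in D_w$. The number of probes is thus at most $|D_w|+2q$. □

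The two claims give $\mu(H)\ge(1-o(1))M$.

*Claim 3:* If $w\in W$ and $w\cap L=\emptyset$, then $F_w$ contains holes of measure at least $1/2$.

*Proof:* The subcube $E(y_{z(w)},w)\subseteq F_w$ has measure $1/2$. By (2), $w$ is a nearest member of $V$ at each of its points. If such a point lay in a cell $E_v$, Lemma 4.2 would give $j_v\in w\cap L$. □

If $w\cap L\ne\emptyset$, then $\mu(F_w)\ge2^{\kappa_w}\ge2^{\kappa_w-1}+\frac12$. If $w\cap L=\emptyset$, then $\mu(F_w)=2^{\kappa_w-1}$, and Claim 3 supplies another $\frac12$ outside $H$. Since $2^{\kappa-1}+\frac12\ge\frac54\kappa$ for every integer $\kappa\ge1$, we obtain

$$\delta\ \ge\ (1-o(1))\sum_{w\in W}\Big(2^{\kappa_w-1}+\tfrac12\Big)\ \ge\ \Big(\tfrac54-o(1)\Big)\sigma.$$

For all sufficiently large $d$ this contradicts the inequality $\sigma>\delta\ge0$ from (3). ∎

### 4.5 Consequences

We first obtain an explicit solution of the equality problem.

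**Corollary 4.8** *Let $1\le m\le n$, $1\le m'\le n'$, and $d=n-m\ge d_0$. Then $(m,n)EX_{0,1}=(m',n')EX_{0,1}$ iff*

$$n'-m'=d\quad\text{and}\quad\min(m,2^d)=\min(m',2^d).$$

**Proof:** Classes with different numbers of errors are separated by a binary Hamming ball, as in the proof of Corollary 3.9. For equal numbers of errors, apply Lemma 3.3 and Theorem 4.1. ∎

Let $(m,n)P$ be the class of sets whose characteristic function has an $(m,n)$-operator computable in polynomial time. The next statement is the Hinrichs–Wechsung conjecture for $d\ge d_0$.

**Corollary 4.9** *If $d\ge d_0$ and $m\ge2^d$, then $(m,m+d)P=(m+1,m+d+1)P$.*

**Proof:** An $(m+1,m+d+1)$-operator yields an $(m,m+d)$-operator by adding one argument and ignoring its answer.

Conversely, let an $(m,m+d)$-operator and $m+d+1$ arguments be given. Run the operator on each subset of $m+d$ arguments, and let $V$ be the set of binary vectors consistent with all the results. It contains the vector of correct values, and it has radius at most $d$ after the deletion of any coordinate. Its length exceeds $2^d+d$, so by Theorem 4.1 it has radius at most $d$. A center of $V$ can be read from a finite table. ∎

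By the same argument, the bound in the proof of Theorem 3.8 gives this equality for every $d$ when $m\ge2^{d+1}-d-1$.

## 5 Conclusion and Future Work

When the number $d$ of errors is fixed, giving the approximating algorithm more arguments helps the learner until the number of correct answers is of order $2^d$, and no further. For $\{0,1\}$-valued functions and large $d$, the threshold is exactly $2^d$.

Two gaps remain. We have not computed $d_0$, and our proof leaves the Hinrichs–Wechsung conjecture open for the finitely many $d$ with $4\le d<d_0$. Also, Section 4 relies on the geometry of the binary cube. For functions with arbitrary values we have shown only that the threshold lies between $2^d$ and $2^{d+1}-d-1$, and we do not know whether a larger range of values can raise it above $2^d$.
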